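# A short proof of the optimal consensus gains for high-order multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the convergence rate of discrete-time high-order multi-agent systems on undirected graphs. Dai, Yi and Chai bounded this rate from below and determined the only control gains that can attain the bound. Their theorem is proved here by using one polynomial identity twice. Evaluating the identity at the origin gives the bound, as in a determinant argument of You and Xie. Reflecting it in a circle gives the gains, which were previously described by a recursion and now appear in closed form. The closed form also shows that these gains attain the bound for every order and every connected graph.

**Index Terms.** Multi-agent systems; high-order consensus; convergence rate; self-inversive polynomials.

## I. Introduction

The speed of a linear consensus protocol depends on the control gains and on the nonzero Laplacian eigenvalues $\lambda_2\le\cdots\le\lambda_N$ of the graph. For first-order multi-agent systems (MASs) with one constant gain, the best rate is $(\lambda_N-\lambda_2)/(\lambda_N+\lambda_2)$ [1]. Time-varying gains [2] and memory [3] allow faster protocols. This paper concerns constant gains and agents of arbitrary order $n$.

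Several authors have studied higher-order agents. You and Xie [4] characterized the consensusability of single-input linear agents, bounded the rate from below through the closed-loop determinant, and found the optimal rate for double integrators. Gu et al. [5] also derived a consensusability condition for single-input agents. Eichler and Werner [6] optimized the gains of double integrators. Dai, Yi and Chai [7, Theorem 2] proved that the rate for a chain of $n$ integrators is at least

$$r^*=\left(\frac{\lambda_N-\lambda_2}{\lambda_N+\lambda_2}\right)^{1/n},$$

and that equality forces the gains to satisfy an explicit recursion. They showed that these gains attain $r^*$ for $n=2$ and for star graphs.

The bound already has a short proof by the method of [4], so the difficulty of the theorem lies in the equality case. The only proof of that case known to us is the one in [7]. It applies a bilinear transformation and the Routh–Hurwitz criterion, treats odd and even $n$ separately, and solves $n+1$ linear equations whose coefficients are binomial sums. The contributions of this paper are as follows.

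(i) The whole of [7, Theorem 2] is proved without these steps. The new step is to reflect the identity behind the lower bound in the circle $|z|=r^*$.

(ii) The gains are obtained in closed form. They place all closed-loop poles at $(r^*)^2$ when the Laplacian eigenvalue is replaced by the harmonic mean of $\lambda_2$ and $\lambda_N$.

(iii) These gains are shown to attain $r^*$ for all $n$ and all connected graphs.

Section II states the problem. Section III contains the proofs, which rely on no result from the papers cited. Section IV gives an exact example, and Section V concludes.

**Notations:** We write $C_p^q=\frac{p!}{q!(p-q)!}$ for the binomial coefficient, $\rho(\cdot)$ for the spectral radius, $\bar\mu$ for the complex conjugate of $\mu$, and $\otimes$ for the Kronecker product. An empty sum is zero.

## II. Preliminaries

### A. Graph Theory

Let $\mathcal G$ be a connected undirected graph on $N\ge2$ nodes, with weights $a_{ij}=a_{ji}\ge0$ that are positive exactly on the edges. Its Laplacian $\mathcal L$ is defined by $(\mathcal Ly)_i=\sum_j a_{ij}(y_i-y_j)$. It is symmetric, with eigenvalues $0=\lambda_1<\lambda_2\le\cdots\le\lambda_N$. Denote

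$$r^*=\left(\frac{\lambda_N-\lambda_2}{\lambda_N+\lambda_2}\right)^{1/n}\in[0,1),\qquad h=\frac{2\lambda_2\lambda_N}{\lambda_2+\lambda_N}. \tag{1}$$

### B. Problem Formulation

Fix an order $n\ge1$ and a sampling period $\tau>0$. The state $x_i(k)\in\mathbb R^n$ of agent $i$ obeys

$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad
A=\begin{bmatrix}1&\tau&&\\&1&\ddots&\\&&\ddots&\tau\\&&&1\end{bmatrix},\quad
B=\begin{bmatrix}0\\\vdots\\0\\\tau\end{bmatrix}. \tag{2}$$

The agents share a gain $K=[K_1,\dots,K_n]\in\mathbb R^{1\times n}$ and use the protocol

$$u_i(k)=K\sum_{j=1}^N a_{ij}\big(x_j(k)-x_i(k)\big). \tag{3}$$

Diagonalizing $\mathcal L$ splits the closed-loop matrix $I_N\otimes A-\mathcal L\otimes BK$ into the blocks $A-\lambda_iBK$. The blocks with $i\ge2$ govern the disagreement between agents.

**Definition 1** ([4], [7]). The convergence rate is

$$r=r(K)=\max_{2\le i\le N}\rho(A-\lambda_iBK).$$

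The problem is to minimize $r(K)$ and to find all minimizers.

## III. Optimal Asymptotic Consensus by a Time-Invariant Protocol

We first compute the characteristic polynomial of a block and then optimize the rate.

### A. The characteristic polynomial

**Lemma 1.** For every real $\lambda$,

$$R_\lambda(z):=\det(zI-A+\lambda BK)=(z-1)^n+\lambda F(z), \tag{4}$$

where

$$F(z)=\sum_{j=1}^nK_j\,\tau^{n+1-j}(z-1)^{j-1}.$$

*Proof.* Expand along the last row, which is $\lambda\tau K+[0,\dots,0,z-1]$. Deleting this row and column $j$ leaves a block-diagonal matrix with two triangular blocks. Their diagonal entries are $z-1$ ($j-1$ times) and $-\tau$ ($n-j$ times). The $j$-th cofactor is therefore $\tau^{n-j}(z-1)^{j-1}$, and (4) follows. ∎

### B. The lower bound and the optimal gains

The following is [7, Theorem 2], with the closed form (5) added.

**Theorem 1.** For the MAS (2) under protocol (3) on a connected graph, the following statements hold.

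(i) Every gain $K$ satisfies $r(K)\ge r^*$.

(ii) If $r(K)=r^*$, then

$$K_j=\frac{C_n^{j-1}}{h}\left(\frac{1-(r^*)^2}{\tau}\right)^{n+1-j},\qquad j=1,\dots,n. \tag{5}$$

Equivalently, for $j=n,n-1,\dots,1$,

$$K_j=\frac1{\tau^{n+1-j}}\Big(f_{n+1-j}+\sum_{i=1}^{n-j}(-1)^{i+1}\tau^{n+1-j-i}\,C_{j-1+i}^{j-1}\,K_{j+i}\Big), \tag{6}$$

where $f_q=(-1)^qC_n^q\big[(r^*)^{2q}-1\big]/h$.

*Proof.* (i) Let $P=R_{\lambda_2}$ and $Q=R_{\lambda_N}$. These are real monic polynomials of degree $n$ with all roots in $|z|\le r$. Eliminating $F$ from (4) gives

$$\lambda_NP(z)-\lambda_2Q(z)=(\lambda_N-\lambda_2)(z-1)^n. \tag{7}$$

Let $d_P=(-1)^nP(0)$ and $d_Q=(-1)^nQ(0)$ be the products of the roots. Both lie in $[-r^n,r^n]$. Setting $z=0$ in (7), we get

$$\lambda_N-\lambda_2=\lambda_Nd_P-\lambda_2d_Q\le(\lambda_N+\lambda_2)\,r^n, \tag{8}$$

that is, $r\ge r^*$.

(ii) Let $r=r^*$. We claim that

$$\lambda_NP(z)+\lambda_2Q(z)=(\lambda_N+\lambda_2)(z-r^2)^n. \tag{9}$$

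If $r=0$, then $P=Q=z^n$ and (9) holds. If $r>0$, equality in (8) forces $d_P=r^n$ and $d_Q=-r^n$. Every root $\mu$ of $P$ or $Q$ then has modulus exactly $r$, so that $\mu z-r^2=\mu(z-\bar\mu)$. Multiply this relation over the roots of each polynomial. Since conjugation permutes the roots,

$$(-z)^nP(r^2/z)=r^nP(z),\qquad(-z)^nQ(r^2/z)=-r^nQ(z).$$

Now replace $z$ by $r^2/z$ in (7) and multiply by $(-z/r)^n$. As $(\lambda_N-\lambda_2)/r^n=\lambda_N+\lambda_2$, the result is (9).

Substituting (4) into (9) gives

$$F(z)=\frac{\big(z-(r^*)^2\big)^n-(z-1)^n}{h}. \tag{10}$$

Comparing coefficients in powers of $z-1$ shows that (10) is equivalent to (5). Comparing the coefficients of $z^{j-1}$ instead shows that it is equivalent to

$$\sum_{i=0}^{n-j}(-1)^i\tau^{n+1-j-i}\,C_{j-1+i}^{j-1}\,K_{j+i}=f_{n+1-j},\qquad j=1,\dots,n,$$

which is (6). ∎

**Remark 1.** Recursion (6) is equation (17) of [7], where $f_q$ is written as

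$$\frac{(-1)^q}{2\lambda_2\lambda_N}\Big[(r^*)^{2q-n}C_n^q(\lambda_N-\lambda_2)-C_n^{n-q}(\lambda_N+\lambda_2)\Big].$$

The two expressions agree because $(r^*)^{-n}(\lambda_N-\lambda_2)=\lambda_N+\lambda_2$. The form in Theorem 1 remains defined when $\lambda_2=\lambda_N$.

**Remark 2.** The proof of (i) is the determinant argument of You and Xie [4], and no novelty is claimed for it. It is also classical that a polynomial with all its roots on a circle is self-inversive, that is, unchanged up to a constant factor by reflection in that circle (see, e.g., [8]). The observation added here is that $P$ and $Q$ reflect with opposite signs. The known difference (7) thus determines the sum (9), and no linear system has to be solved.

Equation (10) says that $R_h(z)=(z-(r^*)^2)^n$. In this form, the converse of Theorem 1(ii) is easy to check.

**Theorem 2.** For every $n\ge1$ and every connected graph, the gain (5) satisfies $r(K)=r^*$. It is the unique minimizer of the convergence rate.

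*Proof.* Write $s=r^*$. Let $\lambda\in[\lambda_2,\lambda_N]$ and let $z$ be a root of $R_\lambda$. By (4) and (10),

$$(z-s^2)^n=(1-h/\lambda)(z-1)^n.$$

By (1), the factor $1-h/\lambda$ increases from $-s^n$ at $\lambda_2$ to $s^n$ at $\lambda_N$. Hence $|z-s^2|\le s|z-1|$, and

$$0\ge|z-s^2|^2-s^2|z-1|^2=(1-s^2)(|z|^2-s^2).$$

Since $s<1$, we get $|z|\le s$. Thus $r(K)\le r^*$, and Theorem 1 gives equality and uniqueness. ∎

**Remark 3.** Theorem 2 contains Corollaries 1 and 2 of [7]. In particular, for $n=2$, formula (5) becomes

$$K_1=\frac{2\lambda_2}{\tau^2\lambda_N(\lambda_2+\lambda_N)},\qquad K_2=\frac{2}{\tau\lambda_N}.$$

It also explains why the numerically optimized third-order rates in [7, Table I] all equal the lower bound.

**Remark 4.** The value $\inf_Kr(K)=r^*$ is implicit in [4]. It follows by applying the consensusability criterion of that paper, whose sufficiency rests on a Riccati inequality, to the pairs $(A/s,B/s)$ with $0<s<1$. Theorem 2 supplies an explicit minimizer and a direct verification. The pole $(r^*)^2$ is the mirror image of the open-loop pole $1$ in the circle $|z|=r^*$. Such mirrored poles are familiar from low-gain feedback design [9].

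## IV. Numerical Example

The following example can be checked by hand.

**Example 1:** Take the complete graph on nine nodes with unit weights. Delete one edge, and give weight $1/2$ to an edge disjoint from it. The distinct nonzero Laplacian eigenvalues are $7$, $8$ and $9$. For $n=3$ and $\tau=1$, we have $r^*=1/2$ and $h=63/8$, and (5) gives $K=[3/56,\;3/14,\;2/7]$. Then

$$\begin{aligned}
R_7(z)&=\left(z-\tfrac12\right)\left(z^2-\tfrac12z+\tfrac14\right),\\
R_8(z)&=z\left(z^2-\tfrac57z+\tfrac17\right),\\
R_9(z)&=\left(z+\tfrac12\right)\left(z^2-\tfrac{13}{14}z+\tfrac14\right).
\end{aligned}$$

All roots of $R_7$ and $R_9$ have modulus $1/2$, with products $1/8$ and $-1/8$, as in the proof of Theorem 1. The nonzero roots of $R_8$ have modulus $1/\sqrt7$. Hence $r(K)=1/2$.

## V. Conclusions

The lower bound on the consensus rate of high-order MASs and the gains required to attain it have been derived from the single identity (7). Its constant term gives the bound, and its reflection in the circle $|z|=r^*$ gives the gains in closed form. These gains have also been shown to be the unique optimal constant gains for every order and every connected undirected graph.
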